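\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\rhox}{\rho_{\xb}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
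\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Rden}{\cR^*_{\rm den}}
\newcommand{\Rsb}{\cR^*_{\rm sb}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Unif}{Unif}
\allowdisplaybreaks

\title{The Task Complexity of Adaptive Kernel Learners\\ for In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
One explanation of in-context learning (ICL) is that attention acts as a kernel estimator whose kernel is learned across tasks. For $\alpha$-H\"older multi-index tasks sharing an unknown $r$-dimensional subspace of $\RR^D$, Shen, Cloninger, Lai and Liao use this idea to reach the oracle rate $n^{-a}$, $a=2\alpha/(2\alpha+r)$, from $\Gamma\approx n^{2+2a}$ training prompts of length $n$, up to logarithms.
In this work, we determine how many tasks a kernel learner needs. The kernel may depend arbitrarily on the training data and on the inputs of the prompt. For input densities bounded above and below, we prove that the minimax risk has exact order
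\[
n^{-\frac{2\alpha}{2\alpha+r}}+n^{-\frac{2\alpha}{2\alpha+D}}\,\Gamma^{-\frac{k}{2\alpha+D}}
\]
for all $n$ and $\Gamma$, where $k=D$ for signed kernels and $k=D-r+1$ for softmax kernels. The oracle rate is therefore attainable exactly when $\Gamma\gtrsim n^{a(D-r)/k}$, although an estimator that is nonlinear in the labels needs no training tasks. For $r\ge2$, softmax weights need polynomially more tasks than signed weights. Under the small-ball input assumption of Shen et al., an aliasing example raises the softmax threshold to exactly $n^{a}$, while the signed threshold changes by at most a logarithm.
\end{abstract}

\section{Introduction}

A transformer trained on many regression tasks can solve a new one from a prompt of examples \citep{garg2022}. Nonparametric theories of this in-context learning (ICL) usually build a classical smoother inside the network. Examples are series estimators \citep{kim2024}, Nadaraya--Watson estimators \citep{shen2025} and local polynomials \citep{ching2026}. When the tasks share structure, the smoother itself can be learned during pretraining \citep{kim2024,oko2024,shi2026}.

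\citet{shen2026} develop this view for multi-index tasks $f(\xb)=g(U^\top\xb)$, where the link $g$ changes between tasks and $U\in\RR^{D\times r}$ is shared. They observe that trained attention scores resemble the softmax of $-\|U^\top(\xb_{n+1}-\xb_i)\|^2/h^2$, and they construct a transformer that computes this kernel. Their Theorem~2 bounds the risk of the trained transformer, up to logarithms, by
\begin{equation}\label{eq:source}
n^{-a}+\frac{nD^2}{\sqrt\Gamma},\qquad a:=\frac{2\alpha}{2\alpha+r},
\end{equation}
for every task distribution. It is natural to ask how small the second term can be made. For fixed $D$ and unrestricted predictors it can be removed, since least squares on the test prompt alone has risk $O(n^{-a})$ (Lemma~\ref{lem:one}; see also \citealp{conn2019}). That estimator finds $U$ from the test labels and learns nothing across tasks. The question concerns the proposed mechanism: how many tasks does it take to learn the kernel?

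Existing lower bounds do not answer this. Without pretraining, estimators that are linear in the labels behave as they do on the convex hull of the model \citep{donoho1990,hayakawa2020}, and they suffer from the ambient dimension on index models \citep{suzuki2021}. The closest result with pretraining is due to \citet{anato2026}. They study clipped affine rules with learned weights and show that these are suboptimal on certain Besov classes. Their bound is the same for every $\Gamma$, as is the bound of \citet{seo2026} for unrestricted rules. \citet{kim2024} give lower bounds involving the number of tasks when an entire basis is unknown, and \citet{gu2026} compute replica predictions for one kernel architecture. For parametric tasks, rates for estimating a shared subspace depend on its least represented direction \citep{tripuraneni2021,cai2026}. We know of no earlier minimax rate in both $n$ and $\Gamma$ for learned kernels on multi-index tasks.

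In this work, we call a predictor a \emph{kernel learner} if it outputs $\sum_iw_iy_i$ with weights that do not depend on the labels of the test prompt. We place no limit on its size or on how it is trained. Our contributions are the following; Table~\ref{tab:main} lists the thresholds.

\begin{itemize}
\item We find the minimax risk of kernel learners up to constants, for all $n$ and $\Gamma$, when the input density is bounded above and below (Theorem~\ref{thm:den}). The oracle rate requires polynomially many tasks, even though $U$ has only finitely many parameters.

\item We separate softmax kernels from signed kernels. A nonnegative kernel that reproduces two frequencies also reproduces their sum, and it pays for the sums in variance. For $r\geq2$ this changes the exponent of $\Gamma$. Gaussian kernels with learned full-rank metrics are optimal among all nonnegative kernels.

\item Under the input assumption of \citet{shen2026}, we give a softmax kernel learner with risk $O(n^{-a}+1/\Gamma)$. We also construct an example on which every nonnegative kernel learner misses the oracle rate when $\Gamma=o(n^a)$ (Theorem~\ref{thm:sb}).
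\end{itemize}

\begin{table}[t]
\centering
\caption{Order of the number of tasks $\Gamma$ that gives the oracle rate $n^{-a}$. The last four rows are both necessary and sufficient. Rows marked $*$ hold up to logarithms.}
\label{tab:main}
\vspace{2mm}
\begin{tabular}{llll}
\toprule
Predictor & Inputs & Tasks & $\alpha=1,\ r=2,\ D=5$\\
\midrule
Transformer, by the bound \eqref{eq:source}$^*$ & small-ball & $n^{2+2a}$ & $n^{3}$\\
\midrule
Softmax kernel & small-ball & $n^{a}$ & $n^{1/2}$\\
Softmax kernel & density & $n^{a(D-r)/(D-r+1)}$ & $n^{3/8}$\\
Signed kernel$^*$ & small-ball & $n^{a(D-r)/D}$ & $n^{3/10}$\\
Signed kernel & density & $n^{a(D-r)/D}$ & $n^{3/10}$\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:prelim} and~\ref{sec:setup} give the definitions and the problem. Section~\ref{sec:error} develops the general error analysis. Sections~\ref{sec:den} and~\ref{sec:sb} prove the two theorems, and Section~\ref{sec:conclusion} discusses their limits. The lemmas are proved in Appendix~\ref{app:proofs}.

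\section{Preliminary and Notation}\label{sec:prelim}

\begin{definition}[Kernel Learner]\label{def:learner}
A \emph{kernel learner} $\cK$ is a measurable, possibly randomized, rule that maps training data $\fS$ and the inputs $\xb_1,\dots,\xb_{n+1}$ of a test prompt to weights $\wb\in\RR^n$. Its prediction at the query $\xb_{n+1}$ is $\sum_{i=1}^nw_iy_i$. We write $\KK_\pm$ for the class of all kernel learners, $\KK_+$ for those with $w_i\ge0$, and $\KK_{\rm sm}$ for those with $w_i\geq 0$ and $\sum_iw_i=1$.
\end{definition}

The class $\KK_{\rm sm}$ consists of masked softmax heads that read the labels as values and compute their scores from the inputs. It contains the multi-index construction of \citet{shen2026}, with any estimate in place of $U$. The class $\KK_\pm$ contains attention networks of any depth and width in which the scores are computed from the inputs and the labels pass only through linear maps.

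\begin{definition}[Frequency Response]
The \emph{frequency response} of $\wb$ at $\bxi\in\RR^D$ is
\[
\hw(\bxi):=\sum_{i=1}^nw_i\,e^{\ii\bxi^\top(\xb_i-\xb_{n+1})}.
\]
\end{definition}

\begin{definition}[Anisotropic Modulus]
Let $\Omega_s:=[-s,s]^D$ and $\Omega:=\Omega_1$. For $f:\Omega\to\RR$ and $M\in\RR^{D\times D}$ with $\|M\zb\|\ge4\|\zb\|$ for all $\zb$, let
\[
\omega_f(M):=\sup_{\|M\zb\|\le1}\|f(\cdot+\zb)-f\|_{L^2(\Omega_{1/2})}.
\]
\end{definition}

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\rho$ for the norm of $L^2(\rhox)$, and $s_1(M)\ge s_2(M)\ge\cdots$ for singular values. The spaces $L^2(\Omega_s)$ and the volume $|Q|$ refer to Lebesgue measure. The constants $C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $D,r,\alpha,L,R,\sigma$ and the constants in the assumptions, all of which the learner may know. Throughout,
\[
a:=\frac{2\alpha}{2\alpha+r},\qquad h_n:=n^{-\frac1{2\alpha+r}},\qquad
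\Psi_k(n,\Gamma):=n^{-a}+n^{-\frac{2\alpha}{2\alpha+D}}\,\Gamma^{-\frac{k}{2\alpha+D}}.
\]
Thus $h_n^{2\alpha}=h_n^{-r}/n=n^{-a}$. The two terms of $\Psi_k$ are equal at $\Gamma=n^{a(D-r)/k}$.

\section{Problem Setup}\label{sec:setup}

\subsection{In-Context Learning for the Multi-index Model}

\begin{assumption}[Function Class]\label{ass:f}
Let $1\le r<D$, $\alpha\in(0,1]$ and $L,R>0$. A \emph{link} is a function $g:\RR^r\to[-R,R]$ with $|g(\zb)-g(\zb')|\le L\|\zb-\zb'\|^\alpha$. For some unknown $U\in\RR^{D\times r}$ with orthonormal columns, the task distribution $\rho_f$ is supported on
\[
\cF_U:=\{\xb\mapsto g(U^\top\xb):\ g\text{ is a link}\}.
\]
\end{assumption}

\begin{setting}\label{set:icl}
A prompt is generated by drawing $f\sim\rho_f$, inputs $\xb_1,\dots,\xb_n\sim\rhox$ on $\Omega$ and noise $\epsilon_1,\dots,\epsilon_n\sim N(0,\sigma^2)$, all independent, with $\sigma>0$. The labels are $y_i=f(\xb_i)+\epsilon_i$. The training data $\fS$ consist of $\Gamma\ge1$ independent prompts, with tasks $f^1,\dots,f^\Gamma$. For an independent test prompt and query $\xb_{n+1}\sim\rhox$, the risk is
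\[
\cR(\cK):=\EE\Big(\sum_{i=1}^nw_iy_i-f(\xb_{n+1})\Big)^2 .
\]
\end{setting}

\citet{shen2026} also label the query of each training prompt. This makes no difference here, because our lower bounds hold for training prompts of any length.

\subsection{Input Distributions and Minimax Risk}

\begin{assumption}[Density]\label{ass:den}
The distribution $\rhox$ has a density on $\Omega$ with values in $[p_0,p_1]$, where $0<p_0\le2^{-D}\le p_1$ are fixed.
\end{assumption}

\begin{assumption}[Small Ball]\label{ass:sb}
For all $\xb\in\operatorname{supp}\rhox$ and $0<h\le1$,
\[
C_{\rho,1}h^r\le\rhox\{\xb':\|U^\top(\xb'-\xb)\|\le h\}\le C_{\rho,2}h^r .
\]
\end{assumption}

Assumption~\ref{ass:den} is the usual one in nonparametric regression. Assumption~\ref{ass:sb} is Assumption~4 of \citet{shen2026}. We fix $C_{\rho,1}$ small enough and $C_{\rho,2}$ large enough, depending only on $D$, to admit the examples of Section~\ref{sec:sb}. For a class $\KK$ of learners, define
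\[
\Rden(\KK):=\inf_{\cK\in\KK}\ \sup_{U,\rho_f,\rhox}\cR(\cK),
\]
where the supremum is under Assumptions~\ref{ass:f} and~\ref{ass:den}. Define $\Rsb(\KK)$ in the same way under Assumptions~\ref{ass:f} and~\ref{ass:sb}.

\section{Error Analysis for Kernel Learners}\label{sec:error}

\subsection{Lower Bounds from Rare Tasks}

Our hard tasks are plane waves. Common tasks have a random frequency $\bet$ with a known law. Rare tasks have an unknown frequency $\bxi$ and probability $1/(2\Gamma)$, so training often misses them. The use of rare events goes back to \citet{ehrenfeucht1989}. A kernel learner cannot tell that a test task is rare. It must either accept bias on the rare tasks, or reproduce most candidate frequencies and pay the resulting variance on \emph{all} tasks.

\begin{lemma}\label{lem:lower}
Let $\nu$ be a probability measure with $\rhox\ge c_0\nu$, and let $\lambda,\Lambda\ge1$. Let $\bet,\bxi$ be independent random vectors with $\|\bxi\|\le D\Lambda$. Suppose each value of $\bxi$ is assigned a matrix $U_{\bxi}\in\RR^{D\times r}$ with orthonormal columns such that:
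\begin{itemize}
\item[(i)] $\bxi\in\operatorname{range}U_{\bxi}$;
\item[(ii)] for each value of $\bet$ there is $\bet'\in\operatorname{range}U_{\bxi}$ with $\|\bet'\|\le D\lambda$ and $e^{\ii\bet'^\top\xb}=e^{\ii\bet^\top\xb}$ on $\operatorname{supp}\rhox$.
\end{itemize}
For a random vector $\bze$, put
\[
J(\bze):=\sup_{\xb'\in\operatorname{supp}\rhox}\int\big|\EE\, e^{\ii\bze^\top(\xb'-\xb)}\big|^2\,\nu(d\xb).
\]
Let $\overline\cR$ be the supremum of $\cR(\cK)$ over the values of $\bxi$ and over $\rho_f$ on $\cF_{U_{\bxi}}$. Then, with constants depending also on $c_0$,
\begin{align}
\overline\cR&\gtrsim\min\{\lambda^{-2\alpha},\ 1/(nJ(\bet))\}&&\text{for }\cK\in\KK_\pm,\label{eq:lowa}\\
\overline\cR&\gtrsim\min\{\lambda^{-2\alpha},\ \Lambda^{-2\alpha}/\Gamma,\ 1/(nJ(\bxi))\}&&\text{for }\cK\in\KK_\pm,\label{eq:lowb}\\
\overline\cR&\gtrsim\min\{\lambda^{-2\alpha},\ \Lambda^{-2\alpha}/\Gamma,\ 1/(nJ(\bxi+\bet))\}&&\text{for }\cK\in\KK_+.\label{eq:lowc}
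\end{align}
\end{lemma}

By Plancherel's identity, $1/J(\bze)$ measures the volume of frequencies over which $\bze$ is spread. We let $\bet$ fill an $(r-1)$-dimensional cube of side $\lambda$, and we let $\bxi$ fill a $D$-dimensional cube of side about $\Lambda\le\lambda$. A signed kernel then pays for the volume $\Lambda^D$. A nonnegative kernel pays for the volume $\lambda^{r-1}\Lambda^{D-r+1}$ of the sum of the two cubes. To state the result, let $\kappa:=1/(4\sqrt D)$ and
\[
\cU:=\{[\eb_1,\dots,\eb_{r-1},\vb]:\ \|\vb\|=1,\ v_1=\dots=v_{r-1}=0,\ v_r\ge1/2\}.
\]

\begin{lemma}\label{lem:cube}
Suppose $\rhox\ge c_0\Unif(\Omega_\kappa)$. The supremum of $\cR(\cK)$ over $U\in\cU$ and $\rho_f$ on $\cF_U$ is $\gtrsim\Psi_D(n,\Gamma)$ for every $\cK\in\KK_\pm$, and $\gtrsim\Psi_{D-r+1}(n,\Gamma)$ for every $\cK\in\KK_+$. The constants depend also on $c_0$.
\end{lemma}

\subsection{Error of Two Kernel Algorithms}

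The upper bounds use two known estimators. The first is the Nadaraya--Watson estimator; see \citet{gyorfi2002}. The second is least squares with the query added to the Gram matrix, as in \citet{vovk2001} and \citet{forster2002}.

\begin{lemma}\label{lem:alg}
Fix any $\rhox$ and a measurable task $f$ with $|f|\le R$.
\begin{itemize}
\item[(a)] Let $\psi:\Omega^2\to[0,1]$ and $w_i=\psi(\xb_{n+1},\xb_i)/\sum_{j\le n}\psi(\xb_{n+1},\xb_j)$, with $w_i=1/n$ if the denominator is zero. Put $\mu(\xb)=\int\psi(\xb,\cdot)\,d\rhox$ and $\bar f(\xb)=\mu(\xb)^{-1}\int\psi(\xb,\cdot)f\,d\rhox$. If $\mu(\xb)>0$, then
\[
\EE\Big[\Big(\sum_iw_iy_i-\bar f(\xb)\Big)^2\,\Big|\,\xb_{n+1}=\xb\Big]\lesssim\frac1{n\mu(\xb)}.
\]
\item[(b)] Let $\phi:\Omega\to\RR^N$ and $w_i=\phi(\xb_{n+1})^\top\big(\sum_{j\le n+1}\phi(\xb_j)\phi(\xb_j)^\top\big)^\dagger\phi(\xb_i)$. Then
\[
\EE\Big(\sum_iw_iy_i-f(\xb_{n+1})\Big)^2\lesssim\inf_{\vb\in\RR^N}\|f-\vb^\top\phi\|_\rho^2+\min\{N/n,1\}.
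\]
\end{itemize}
\end{lemma}

\subsection{Estimation from a Single Prompt}

Each training prompt is first processed on its own by least squares. Fix an $h_n$-net $\VV$, in operator norm, of the $D\times r$ matrices with orthonormal columns, with $\log\#\VV\lesssim\log(en)$. Let $V_U\in\VV$ be a point nearest to $U$, and put $e_V(f):=\inf_{\varphi\in\cF_V}\|f-\varphi\|_\rho^2\le R^2$. The next lemma is a standard entropy bound.

\begin{lemma}\label{lem:one}
One can compute from a single prompt a function $\hat f$ in a fixed finite subset of $\bigcup_{V\in\VV}\cF_V$ and a set $\cV\subset\VV$ with the following property. For every $\rhox$, $U$ and $f\in\cF_U$, with probability at least $1-n^{-3}$,
\[
\|\hat f-f\|_\rho^2\le Cn^{-a},\qquad V_U\in\cV,\qquad \max_{V\in\cV}e_V(f)\le Cn^{-a}.
\]
\end{lemma}

We call a prompt \emph{good} if these three statements hold.

\section{Minimax ICL Error for Inputs with a Density}\label{sec:den}

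\subsection{Learning a Metric across Tasks}

Without a diversity condition on $\rho_f$, the subspace need not be identifiable. We learn instead a metric in which most tasks vary slowly. Each prompt proposes a convex set of frequencies, and we select $D$ of the proposed frequencies with maximal determinant. This is a barycentric spanner \citep{awerbuch2008}. At most $D$ prompts determine it, so a leave-one-out argument applies, as in sample compression \citep{floyd1995}.

\begin{lemma}\label{lem:metric}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:den} hold, $\Gamma\le n$ and $h\in[h_n,1]$. One can compute from $\fS$ a matrix $B\in\RR^{D\times D}$ such that:
\begin{itemize}
\item[(a)] $\|B\zb\|\ge4\|\zb\|$ for all $\zb$;
\item[(b)] on an event $\mathcal E$ of probability at least $1-n^{-2}$, $\|B\zb\|\le C(\|U^\top\zb\|/h+\|\zb\|)$ for all $\zb$;
\item[(c)] for an independent task $f\sim\rho_f$, $\PP\{\omega_f(B)>Ch^\alpha\}\le(D+1)/\Gamma$.
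\end{itemize}
\end{lemma}

\subsection{From Interior Queries to All Queries}

The \emph{interior risk} is the risk with the loss multiplied by $\mathbf 1\{\xb_{n+1}\in\Omega_{1/4}\}$. It is enough to bound this quantity.

\begin{lemma}\label{lem:boundary}
Let $\KK\in\{\KK_\pm,\KK_{\rm sm}\}$ and $k\ge D-r$. Suppose that for all $p_0,p_1$ and all $1\le\Gamma\le n$, some learner in $\KK$ has interior risk $\lesssim\Psi_k(n,\Gamma)$, uniformly under Assumptions~\ref{ass:f} and~\ref{ass:den}. Then $\Rden(\KK)\lesssim\Psi_k(n,\Gamma)$ for all $n,\Gamma\ge1$.
\end{lemma}

\subsection{Exact Rates for Signed and Softmax Kernels}

\begin{theorem}\label{thm:den}
Under Setting~\ref{set:icl}, for all $n,\Gamma\ge1$,
\begin{align*}
\Rden(\KK_\pm)&\asymp n^{-\frac{2\alpha}{2\alpha+r}}+n^{-\frac{2\alpha}{2\alpha+D}}\,\Gamma^{-\frac{D}{2\alpha+D}},\\
\Rden(\KK_+)\asymp\Rden(\KK_{\rm sm})&\asymp n^{-\frac{2\alpha}{2\alpha+r}}+n^{-\frac{2\alpha}{2\alpha+D}}\,\Gamma^{-\frac{D-r+1}{2\alpha+D}}.
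\end{align*}
The lower bounds hold already for uniform inputs.
\end{theorem}

\begin{remark}[Intercepts and Clipping]\label{rem:clip}
The lower bounds of Theorem~\ref{thm:den} remain true if the learner adds an intercept that does not depend on the test labels and clips its output at a level $R'\ge R$. They therefore cover the affine rules of \citet{anato2026} and the architecture of \citet{kim2024}. The proof is in Appendix~\ref{app:clip}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:den}]
The lower bounds follow from Lemma~\ref{lem:cube} with $\rhox=\Unif(\Omega)$, since $\KK_{\rm sm}\subset\KK_+$. By Lemma~\ref{lem:boundary}, it remains to bound the interior risk when $\Gamma\le n$.

Both learners start from the matrix $B$ of Lemma~\ref{lem:metric}. Let $P=UU^\top$. On $\mathcal E$ we have $s_1(B)\lesssim1/h$ and $s_{r+1}(B)\le\|B(I-P)\|\le C$. Hence $|\det B|\lesssim h^{-r}$. Given $\fS$ and $f$, both learners below have bounded risk, so the complement of $\mathcal E$ contributes $O(n^{-2})$.

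\vspace{2mm}\noindent
$\bullet$ {\bf Signed kernel.}
Take $h=h_n$ and $H=(\Gamma/n)^{1/(2\alpha+D)}\le1$. Consider two partitions of $\RR^D$. The first consists of the preimages under $B$ of grid cubes of side $1/\sqrt D$. The second consists of grid cubes of side $H$. Let $\phi$ list the indicators of the nonempty intersections of all these cells with $\Omega_{1/4}$, and use the weights of Lemma~\ref{lem:alg}(b). Inputs outside $\Omega_{1/4}$ get weight zero, so we may apply that lemma to $f\mathbf 1_{\Omega_{1/4}}$.

A cell of the first partition has diameter at most $1/4$ and volume $D^{-D/2}/|\det B|$. On $\mathcal E$, therefore, $N\lesssim h^{-r}+H^{-D}$. Replace $f$ by its Lebesgue average on each such cell. By Jensen's inequality, the squared error on $\Omega_{1/4}$ is
\[
\lesssim|\det B|\int_{\|B\zb\|\le1}\|f(\cdot+\zb)-f\|^2_{L^2(\Omega_{1/4})}\,d\zb\lesssim\omega_f(B)^2 .
\]
The second partition approximates every task with squared error $\lesssim H^{2\alpha}$. The span of $\phi$ contains both approximations. By Lemma~\ref{lem:metric}(c), the interior risk is
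\[
\lesssim h^{2\alpha}+\frac{H^{2\alpha}}\Gamma+\frac{h^{-r}+H^{-D}}n\asymp\Psi_D(n,\Gamma).
\]

\vspace{2mm}\noindent
$\bullet$ {\bf Softmax kernel: choice of metric.}
Let $k=D-r+1$. Choose $h\in[h_n,1]$ so that $h^{2\alpha}$ is the larger term of $\Psi_k(n,\Gamma)$, and put $H=h\Gamma^{1/(2\alpha)}\geq h$. Define
\[
M:=\begin{cases}(B^\top B+H^{-2}I)^{1/2}&\text{if }s_r(B)\le1/H,\\ B&\text{otherwise.}\end{cases}
\]
In the first case the training tasks have used fewer than $r$ directions strongly, and the learner caps the bandwidth at $H$ in every direction. We claim that on $\mathcal E$,
\begin{equation}\label{eq:M}
|\det M|\lesssim nh^{2\alpha}\qquad\text{and}\qquad\|U^\top\zb\|\lesssim H\|M\zb\|\ \text{ for all }\zb .
\end{equation}
In the first case, $|\det M|\lesssim h^{-(r-1)}H^{-k}=h^{-D}\Gamma^{-k/(2\alpha)}\le nh^{2\alpha}$, and $\|M\zb\|\ge\|\zb\|/H$. In the second case, $|\det M|\lesssim h^{-r}\le nh^{2\alpha}$. Weyl's inequality also gives $s_r(BU)=s_r(BP)\ge1/H-C$. Hence, using Lemma~\ref{lem:metric}(a),
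\[
\|U^\top\zb\|/H\le\|BP\zb\|+C\|\zb\|\le\|B\zb\|+2C\|\zb\|\lesssim\|B\zb\| .
\]
This proves \eqref{eq:M}. It follows that on $\mathcal E$ \emph{every} $f\in\cF_U$ has $\omega_f(M)\lesssim H^\alpha$. Since also $\omega_f(M)\le\omega_f(B)$, Lemma~\ref{lem:metric}(c) gives
\begin{equation}\label{eq:omega}
\EE\big[\omega_f(M)^2\mathbf 1_{\mathcal E}\big]\lesssim h^{2\alpha}+H^{2\alpha}/\Gamma=2h^{2\alpha}.
\end{equation}

\vspace{2mm}\noindent
$\bullet$ {\bf Softmax kernel: bias and variance.}
Apply Lemma~\ref{lem:alg}(a) with the Gaussian kernel
\[
\psi(\xb,\xb')=e^{-\|M(\xb-\xb')\|^2}\,\mathbf 1\{\xb'\in\Omega_{1/2}\}.
\]
For $\xb\in\Omega_{1/4}$, the ellipsoid $\{\xb':\|M(\xb-\xb')\|\le1\}$ lies in $\Omega_{1/2}$, so $\mu(\xb)\gtrsim1/|\det M|$. By \eqref{eq:M}, the variance term is $\lesssim h^{2\alpha}$ on $\mathcal E$. For the bias, Jensen's inequality gives
\begin{align*}
\int_{\Omega_{1/4}}(\bar f-f)^2\,d\rhox
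&\lesssim|\det M|\int e^{-\|M\zb\|^2}\int_{\xb,\,\xb+\zb\in\Omega_{1/2}}|f(\xb+\zb)-f(\xb)|^2\,d\xb\,d\zb\\
&\le|\det M|\int e^{-\|M\zb\|^2}\lceil\|M\zb\|\rceil^2\,\omega_f(M)^2\,d\zb\ \lesssim\ \omega_f(M)^2 .
\end{align*}
For the second line, split the segment from $\xb$ to $\xb+\zb$ into $\lceil\|M\zb\|\rceil$ equal steps. All of them lie in the convex set $\Omega_{1/2}$. By \eqref{eq:omega}, the interior risk is $\lesssim h^{2\alpha}\le\Psi_{D-r+1}(n,\Gamma)$.
\end{proof}

\section{Minimax ICL Error under the Small-Ball Assumption}\label{sec:sb}

\subsection{Selecting a Subspace for Arbitrary Inputs}

For general inputs we cannot compare a function with its translates. We intersect the sets $\cV$ of Lemma~\ref{lem:one} instead. Part (a) below is the usual bound for a finite class. Part (b) avoids the logarithm by choosing at random along a tree of scales. It adapts an idea from metrical task systems \citep{borodin1992,bartal1997}.

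\begin{lemma}\label{lem:select}
Suppose Assumption~\ref{ass:f} holds, $\rhox$ is any distribution on $\Omega$, and $\Gamma\le n$. There are randomized estimators $\hat V_1,\hat V_2\in\VV$, computed from $\fS$, such that an independent task $f\sim\rho_f$ satisfies
\[
\text{\rm(a)}\quad\PP\{e_{\hat V_1}(f)>Cn^{-a}\}\lesssim\frac{\log(en)}\Gamma,\qquad\qquad
\text{\rm(b)}\quad\EE\,e_{\hat V_2}(f)\lesssim n^{-a}+\frac1\Gamma .
\]
\end{lemma}

\subsection{An Aliasing Example}

Under Assumption~\ref{ass:den}, common tasks that oscillate rapidly in all $r$ directions reveal $U$. This is why $\bet$ has only $r-1$ free coordinates in the rare-task part of Lemma~\ref{lem:cube}. Assumption~\ref{ass:sb} allows a coordinate of $\xb$ to lie on a grid. Waves from different subspaces can then agree at every possible input, and the common tasks can use all $r$ directions.

For a probability measure $\nu$ on $\Omega$, let
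\[
\rho^\nu:=\tfrac12\Unif\big([-1,1]^r\times\{0\}^{D-r}\big)+\tfrac12\nu .
\]
For an integer $m\ge1$, let $\nu_m$ be the uniform distribution on
\[
[-\tfrac12,\tfrac12]^r\times\big\{0,\tfrac1{2m},\dots,\tfrac{m-1}{2m}\big\}\times\{0\}^{D-r-1}.
\]
Let $\cU_m\subset\cU$ consist of the $m$ matrices whose last column is a positive multiple of $\eb_r+\frac sm\eb_{r+1}$, for $s=0,\dots,m-1$.

\begin{lemma}\label{lem:alias}
Let $\Gamma\le n^a$. There is an $m$ such that, for $\rhox=\rho^{\nu_m}$ and every $\cK\in\KK_+$, the supremum of $\cR(\cK)$ over $U\in\cU_m$ and $\rho_f$ on $\cF_U$ is $\gtrsim n^{-a}(n^a/\Gamma)^{1/(4\alpha+2r+1)}$.
\end{lemma}

\subsection{Task Thresholds for Signed and Softmax Kernels}

\begin{theorem}\label{thm:sb}
Under Setting~\ref{set:icl}, for all $n,\Gamma\ge1$,
\begin{gather*}
\Psi_D(n,\Gamma)\lesssim\Rsb(\KK_\pm)\lesssim\Psi_D\Big(n,\frac\Gamma{\log(en)}\Big),\\
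n^{-a}\Big(1+\frac{n^a}\Gamma\Big)^{\frac1{4\alpha+2r+1}}\lesssim\Rsb(\KK_+)\le\Rsb(\KK_{\rm sm})\lesssim n^{-a}+\frac1\Gamma .
\end{gather*}
In particular, softmax kernel learners attain the oracle rate if and only if $\Gamma\gtrsim n^{a}$. The upper bounds hold for every input distribution on $\Omega$.
\end{theorem}

Pretraining errors of order $1/\Gamma$, with additional logarithms, are known for empirical risk minimization in the isotropic problem \citep{ching2026}. Theorem~\ref{thm:sb} shows that the resulting task count is necessary when a softmax kernel has to learn the subspace, and that signed kernels need polynomially fewer tasks.

\begin{proof}[Proof of Theorem~\ref{thm:sb}]
We first check that the hard instances are admissible.

\vspace{2mm}\noindent
$\bullet$ {\bf Lower bounds.}
Let either $\nu=\Unif(\Omega_\kappa)$ and $U\in\cU$, or $\nu=\nu_m$ and $U\in\cU_m$. Let $\vb$ be the last column of $U$. Under the first component of $\rho^\nu$, the vector $U^\top\xb$ is uniform on the box $[-1,1]^{r-1}\times[-v_r,v_r]$. Under $\nu$ it lies in the same box, because $|\vb^\top\xb|\le1/4$ in the first case and $|\vb^\top\xb|\le v_r$ in the second. Conditioning on $x_{r+1},\dots,x_D$ shows that its density under $\nu$ is bounded in terms of $D$.

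Thus, under $\rho^\nu$, the vector $U^\top\xb$ has a density bounded above and below on a box with sides in $[1,2]$. Assumption~\ref{ass:sb} follows, with constants depending only on $D$. Lemma~\ref{lem:cube} now gives the lower bound $\Psi_D\ge n^{-a}$ for all three classes. Lemma~\ref{lem:alias} gives the remaining bound when $\Gamma\le n^a$.

\vspace{2mm}\noindent
$\bullet$ {\bf Softmax kernel.}
Both upper bounds are $O(n^{-a})$ at $\Gamma=n$, so we may discard prompts and assume $\Gamma\le n$. For $V\in\VV$, partition $\Omega$ according to which grid cube of side $h_n$ contains $V^\top\xb$. There are $O(h_n^{-r})$ cells. Functions that are constant on the cells approximate $f$ with squared error $\lesssim e_V(f)+n^{-a}$.

Take $V=\hat V_2$, and let $\psi(\xb,\xb')$ indicate that $\xb$ and $\xb'$ share a cell. Then $\bar f$ is the $L^2(\rhox)$ projection of $f$ onto these functions, and $\int\mu^{-1}d\rhox$ is at most the number of cells. Lemmas~\ref{lem:alg}(a) and~\ref{lem:select}(b) bound the risk by $O(n^{-a}+1/\Gamma)$.

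\vspace{2mm}\noindent
$\bullet$ {\bf Signed kernel.}
Put $\Gamma'=\Gamma/\log(en)$ and $H=(\Gamma'/n)^{1/(2\alpha+D)}\le1$. Let $\phi$ list the indicators of the cells for $\hat V_1$ and of the grid cubes of side $H$ that meet $\Omega$. Lemmas~\ref{lem:alg}(b) and~\ref{lem:select}(a) bound the risk by a constant times
\[
\EE\min\{e_{\hat V_1}(f),H^{2\alpha}\}+n^{-a}+\frac{H^{-D}}n\lesssim n^{-a}+\frac{H^{2\alpha}}{\Gamma'}+\frac{H^{-D}}n\asymp\Psi_D(n,\Gamma').\qedhere
\]
\end{proof}

\section{Conclusion and Discussions}\label{sec:conclusion}

We determined the number of tasks needed to learn a kernel for multi-index regression. It is a power of $n$ with exponent below one, and the exponent depends on whether negative weights are allowed. The results also delimit the kernel interpretation of ICL. A model that attains the oracle rate uniformly with fewer tasks than the signed threshold must be nonlinear in the test labels.

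\paragraph{Limitations and future directions.}
The lower bounds concern kernel learners. They do not cover transformers whose scores read the labels, and the network class of \citet{shen2026} contains such transformers. The upper bounds use training rules that exploit every label of a training prompt and search exponentially large nets. We do not show that minimizing the query loss attains them. As in \eqref{eq:source}, the guarantees are uniform over task distributions, and the hardest distribution depends on $n$ and $\Gamma$. The dimension is fixed throughout. Under Assumption~\ref{ass:sb}, the exact softmax risk below the threshold remains open, as does the need for the logarithm in the signed bound.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
Let $c=\min\{R/2,L/(2D)\}$, and let $\theta$ be uniform on $[0,2\pi]$.

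\vspace{2mm}\noindent
$\bullet$ {\bf The task distribution.}
Given $\bxi$, a task is \emph{rare} with probability $1/(2\Gamma)$, and it then equals $c\Lambda^{-\alpha}\cos(\bxi^\top\xb+\theta)$. Otherwise it equals $c\cos\theta$ or $c\lambda^{-\alpha}\cos(\bet'^\top\xb+\theta)$, with equal probabilities. The variables $\theta$ and $\bet$ are drawn afresh for each task. All these tasks lie in $\cF_{U_{\bxi}}$, because $|\cos s-\cos t|\le2|s-t|^\alpha$.

We average the risk over $\bxi$. With probability $(1-1/(2\Gamma))^\Gamma\ge1/2$, no training task is rare. By (ii), conditionally on this event, $\fS$ is independent of $\bxi$. We condition on this event and replace the law of the query by $\nu$, losing at most a factor $c_0/2$. Now $(\wb,\xb_1,\dots,\xb_{n+1})$, $\bxi$ and the test frequency $\bet$ are independent.

For a wave with amplitude $b$ and frequency $\bze$, the prediction error is
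\begin{equation}\label{eq:err}
b\re\big[e^{\ii(\bze^\top\xb_{n+1}+\theta)}(\hw(\bze)-1)\big]+\sum_iw_i\epsilon_i .
\end{equation}
Its mean square over $\theta$ and the noise is $\frac12b^2|\hw(\bze)-1|^2+\sigma^2\|\wb\|^2$. Since $\hw(\bet')=\hw(\bet)$,
\begin{equation}\label{eq:bayes}
\overline\cR\gtrsim\EE\|\wb\|^2+\EE|\hw(0)-1|^2+\lambda^{-2\alpha}\EE|\hw(\bet)-1|^2+\frac{\Lambda^{-2\alpha}}\Gamma\EE|\hw(\bxi)-1|^2 .
\end{equation}
We may assume $\EE\|\wb\|^2<\infty$.

\vspace{2mm}\noindent
$\bullet$ {\bf Reproducing frequencies costs variance.}
Let $\bze$ be independent of the weights and inputs, with characteristic function $\chi$. By the Cauchy--Schwarz inequality,
\[
|\EE\,\hw(\bze)|=\Big|\EE\sum_iw_i\chi(\xb_i-\xb_{n+1})\Big|\le\big(\EE\|\wb\|^2\big)^{1/2}\big(nJ(\bze)\big)^{1/2}.
\]
Thus $\EE\re\hw(\bze)\ge1/2$ implies $\EE\|\wb\|^2\ge1/(4nJ(\bze))$. For $\bze\in\{\bet,\bxi\}$, either $\EE\re\hw(\bze)\geq1/2$ or $\EE|\hw(\bze)-1|^2\ge1/4$. With \eqref{eq:bayes}, this proves \eqref{eq:lowa} and \eqref{eq:lowb}.

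\vspace{2mm}\noindent
$\bullet$ {\bf Nonnegative kernels reproduce sums.}
Squaring $|1-e^{\ii(s+t)}|\le|1-e^{\ii s}|+|1-e^{\ii t}|$ gives $1-\cos(s+t)\le2(1-\cos s)+2(1-\cos t)$. Summing against $w_i\ge0$ gives
\begin{equation}\label{eq:sum}
\re\hw(\bxi+\bet)\ge2\re\hw(\bxi)+2\re\hw(\bet)-3\hw(0).
\end{equation}
If $\EE|\hw(\bze)-1|\ge1/14$ for some $\bze\in\{0,\bet,\bxi\}$, then \eqref{eq:lowc} follows from \eqref{eq:bayes}. Otherwise \eqref{eq:sum} gives $\EE\re\hw(\bxi+\bet)\ge1-7/14=1/2$, and the previous step applies with $\bze=\bxi+\bet$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cube}}

\begin{proof}
Apply Lemma~\ref{lem:lower} with $\nu=\Unif(\Omega_\kappa)$ and $\bet'=\bet$. If $\bze$ has a density $p$ on a coordinate subspace, Plancherel's identity gives $J(\bze)\lesssim\int p^2\le\sup p$.

First take $\bxi=0$, $\Lambda=1$, $U_{\bxi}=[\eb_1,\dots,\eb_r]$, $\lambda=1/h_n$, and $\bet$ uniform on $[0,\lambda]^r\times\{0\}^{D-r}$. Then \eqref{eq:lowa} gives the lower bound $n^{-a}$.

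Next let $k=D$ for $\KK_\pm$ and $k=D-r+1$ for $\KK_+$. Define $\lambda\geq1$ and $\Lambda$ by
\[
\lambda^{2\alpha+D}=n\Gamma^{k/(2\alpha)},\qquad\Lambda=\lambda\Gamma^{-1/(2\alpha)}.
\]
Then $\lambda^{-2\alpha}$ is the second term of $\Psi_k$, and
\begin{equation}\label{eq:balance}
\lambda^{-2\alpha}=\Lambda^{-2\alpha}/\Gamma=\lambda^{D-k}\Lambda^k/n .
\end{equation}
We may assume $\lambda^{-2\alpha}\ge n^{-a}$, that is, $\lambda^{2\alpha+r}\le n$. Then $\Lambda^k\ge\lambda^{r-D+k}\ge1$.

Let $\bet$ be uniform on $[0,\lambda]^{r-1}\times\{0\}^{D-r+1}$, and let $\bxi$ be uniform on $\Lambda(\eb_r+\Omega_\kappa)$. Obtain $\vb$ from $\bxi$ by setting its first $r-1$ coordinates to zero and normalizing. Then $v_r\ge(3/4)/(5/4)$, so $U_{\bxi}=[\eb_1,\dots,\eb_{r-1},\vb]$ lies in $\cU$. Its range contains $\bxi$ and $\bet$.

The density of $\bxi$ is $\lesssim\Lambda^{-D}$. The coordinates of $\bxi+\bet$ are independent, so its density is $\lesssim\lambda^{-(r-1)}\Lambda^{-(D-r+1)}$. By \eqref{eq:balance}, each of \eqref{eq:lowb} and \eqref{eq:lowc} gives $\overline\cR\gtrsim\lambda^{-2\alpha}$ for the corresponding class.
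\end{proof}

\subsection{Proof of Lemma~\ref{lem:alg}}

\begin{proof}
(a) Write $\psi_i=\psi(\xb,\xb_i)$ and $\mu=\mu(\xb)$. The variables $\psi_i(y_i-\bar f(\xb))$ are independent and centered, with variance at most $(4R^2+\sigma^2)\mu$. So the event $\sum_i\psi_i\ge n\mu/2$ contributes at most $4(4R^2+\sigma^2)/(n\mu)$. Its complement has probability at most $4/(n\mu)$ by Chebyshev's inequality. Given the inputs, the mean squared error is always at most $4R^2+\sigma^2$.

(b) Give the query an auxiliary label $y_{n+1}=f(\xb_{n+1})+\epsilon_{n+1}$. Let $\Pi$ be the orthogonal projector in $\RR^{n+1}$ onto the column space of the feature matrix. It has rank at most $N':=\min\{N,n+1\}$. The prediction equals $(\Pi\yb)_{n+1}-\Pi_{n+1,n+1}y_{n+1}$. Put $\mathbf f=(f(\xb_i))_{i\le n+1}$. By exchangeability, the risk is at most
\[
\frac2{n+1}\EE\Big[\|\Pi\yb-\mathbf f\|^2+\sum_i\Pi_{ii}^2y_i^2\Big]
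\le\frac2{n+1}\Big[\EE\|(I-\Pi)\mathbf f\|^2+(R^2+2\sigma^2)N'\Big].
\]
Finally, $\EE\|(I-\Pi)\mathbf f\|^2\le(n+1)\|f-\vb^\top\phi\|_\rho^2$ for every $\vb$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
For $0<\delta\le1$, the links have a $\delta$-net of log-cardinality $O(\delta^{-r/\alpha})$ in the supremum norm on the ball of radius $\sqrt D$ \citep{kt1959}. Let $\mathcal G$ be such a net of links with $\delta=h_n^\alpha$. Let $\mathcal N$ be the set of functions $g(V^\top\cdot)$ with $g\in\mathcal G$ and $V\in\VV$. Then $\log\#\mathcal N\lesssim h_n^{-r}=n^{1-a}$. Some $\varphi_0=g_0(V_U^\top\cdot)\in\mathcal N$ satisfies $\|\varphi_0-f\|^2_\rho\lesssim n^{-a}$.

Let $\mathcal L(\varphi)=\frac1n\sum_i(y_i-\varphi(\xb_i))^2$. With $u=\varphi-f$, the difference $\mathcal L(\varphi)-\mathcal L(f)$ is the average of $Z_i=u(\xb_i)^2-2\epsilon_iu(\xb_i)$. Since $|u|\le2R$, there is $C_0\ge1$ such that, for $|t|\le1$,
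\[
\EE e^{tZ_1}=\EE e^{(t+2\sigma^2t^2)u(\xb_1)^2}\le\exp\big((t+C_0t^2)\|u\|_\rho^2\big).
\]
Apply Chernoff's bound with $t=\pm1/(2C_0)$ and a union bound. With probability at least $1-n^{-3}$, every $\varphi\in\mathcal N$ satisfies
\[
\tfrac12\|\varphi-f\|_\rho^2-Cn^{-a}\le\mathcal L(\varphi)-\mathcal L(f)\le\tfrac32\|\varphi-f\|_\rho^2+Cn^{-a}.
\]
Let $\hat f$ minimize $\mathcal L$ over $\mathcal N$. On this event, $\mathcal L(\varphi_0)\le\mathcal L(\hat f)+C_1n^{-a}$ for a constant $C_1$. Define
\[
\cV:=\Big\{V\in\VV:\ \min_{g\in\mathcal G}\mathcal L(g(V^\top\cdot))\le\mathcal L(\hat f)+C_1n^{-a}\Big\}.
\]
Then $V_U\in\cV$. Every $\varphi\in\mathcal N$ with $\mathcal L(\varphi)\le\mathcal L(\varphi_0)+C_1n^{-a}$ has $\|\varphi-f\|_\rho^2\lesssim n^{-a}$, which gives the other two statements.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:metric}}

\begin{proof}
For $\|\zb\|\le1/4$, put $\Delta_\varphi(\zb):=\sup_{|t|\le1}\|\varphi(\cdot+t\zb)-\varphi\|_{L^2(\Omega_{3/4})}$.

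\vspace{2mm}\noindent
$\bullet$ {\bf The frequencies proposed by one prompt.}
Let $\hat f^\gamma$ be the estimate from prompt $\gamma$. If that prompt is good, then
\[
|\Delta_{\hat f^\gamma}-\Delta_{f^\gamma}|\le2p_0^{-1/2}\|\hat f^\gamma-f^\gamma\|_\rho\lesssim h^\alpha.
\]
Define a compact symmetric set and its polar,
\[
T_\gamma:=\{\zb:\|\zb\|\le1/4,\ \Delta_{\hat f^\gamma}(\zb)\le C_2h^\alpha\},\qquad
S_\gamma:=\{\bxi:|\bxi^\top\zb|\le1\text{ for all }\zb\in T_\gamma\}.
\]
For a large enough constant $C_2$, the following hold.

First, $T_\gamma$ always contains the ball of radius $h/4$, because $\hat f^\gamma$ is H\"older. So $S_\gamma$ is compact. It also contains the ball of radius $4$.

Second, for a good prompt, $T_\gamma$ contains every $\zb$ with $\|\zb\|\le1/4$ and $\|U^\top\zb\|\le h$. Hence
\begin{equation}\label{eq:S}
\|U^\top\bxi\|\le4/h\quad\text{and}\quad\|(I-UU^\top)\bxi\|\le4\qquad\text{for all }\bxi\in S_\gamma .
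\end{equation}
For a good prompt we also have $\Delta_{f^\gamma}\lesssim h^\alpha$ on $T_\gamma$.

\vspace{2mm}\noindent
$\bullet$ {\bf The matrix.}
Let $A$ maximize $|\det A|$ among $D\times D$ matrices with all rows in $\bigcup_{\gamma=1}^\Gamma S_\gamma$, and put $B=DA$. The sets $S_\gamma$ take finitely many values, so the choice can be made measurable. By Cramer's rule and maximality, each $\bxi$ in the union is a combination of the rows of $A$ with coefficients in $[-1,1]$. Thus
\begin{equation}\label{eq:span}
|\bxi^\top\zb|\le\|A\zb\|_1\le\|B\zb\| .
\end{equation}
Taking the supremum over $\|\bxi\|\le4$ gives (a). Let $\mathcal E$ be the event that all training prompts are good. It has probability at least $1-\Gamma n^{-3}\geq 1-n^{-2}$, and on it \eqref{eq:S} gives (b).

\vspace{2mm}\noindent
$\bullet$ {\bf A new task.}
For the analysis only, generate a prompt with index $0$ from the task $f$. The sets $S_0,\dots,S_\Gamma$ are i.i.d. Call an index \emph{essential} if removing its set strictly lowers the maximal determinant over $\bigcup_{\gamma=0}^\Gamma S_\gamma$. A maximizer uses at most $D$ sets, so at most $D$ indices are essential. Therefore, with probability at least $1-D/(\Gamma+1)-n^{-3}\geq1-(D+1)/\Gamma$, prompt $0$ is good and not essential.

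On this event $A$ is also a maximizer for the larger union, so \eqref{eq:span} holds for $\bxi\in S_0$. By the bipolar theorem, $\|B\zb\|\le1$ then implies $\zb\in\operatorname{conv}T_0$. By Carath\'eodory's theorem, $\zb$ is a convex combination $\sum_{l\le D+1}t_l\zb_l$ of points of $T_0$. Its partial sums have norm at most $1/4$, so they translate $\Omega_{1/2}$ into $\Omega_{3/4}$. Telescoping gives
\[
\|f(\cdot+\zb)-f\|_{L^2(\Omega_{1/2})}\le\sum_l\Delta_f(\zb_l)\lesssim h^\alpha,
\]
which proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:boundary}}

\begin{proof}
Cut $(-1,1)$ at the points $\pm(1-(2/3)^j)$, $j\ge0$. Products of the resulting intervals partition the interior of $\Omega$ into boxes $Q$. Each concentric dilate $4Q$ lies in $\Omega$, and $\sum_Q|Q|^{1-a}<\infty$.

Let $\tau_Q(\xb)=\mathbf c_Q+A_Q\xb$, with $A_Q$ positive and diagonal, map $\Omega$ onto $4Q$. It maps $\Omega_{1/4}$ onto $Q$, and $\|A_Q\|\le1$. Factor $A_QU=U'G$, where $U'$ has orthonormal columns and $\|G\|\le1$. Then $f\circ\tau_Q\in\cF_{U'}$ for every $f\in\cF_U$. Given $\xb\in4Q$, the point $\tau_Q^{-1}(\xb)$ has density between $2^{-D}p_0/p_1$ and $2^{-D}p_1/p_0$. So the rescaled problem satisfies Assumptions~\ref{ass:f} and~\ref{ass:den}, uniformly in $Q$.

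Put $n_Q=\lfloor np_0|4Q|/2\rfloor$ and $\Gamma_Q=\min\{\Gamma,n_Q\}$. For a query in $Q$, check whether $n_Q\ge1$ and whether the test prompt and the first $\Gamma_Q$ training prompts each have at least $n_Q$ inputs in $4Q$. If so, keep the first $n_Q$ such pairs in each prompt and run the interior learner on the rescaled data. The other test labels get weight zero. If not, use $w_i=1/n$, which has risk at most $4R^2+\sigma^2$. This defines a learner in $\KK$.

The check depends only on which inputs fall in $4Q$. Given that it succeeds, the retained data therefore follow Setting~\ref{set:icl} for the rescaled problem. If $n_Q\ge1$, Chernoff's bound shows that it fails with probability at most $(n_Q+1)e^{-n_Q/4}\lesssim n_Q^{-a}$. Also $\Psi_k(n_Q,n_Q)\le2n_Q^{-a}$, because $k\ge D-r$. So queries in $Q$ contribute
\[
\lesssim|Q|\,\Psi_k(n_Q,\Gamma)\lesssim|Q|^{1-a}\,\Psi_k(n,\Gamma),
\]
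where we used $n_Q\gtrsim n|Q|$ and $2\alpha/(2\alpha+D)\le a$. If $n_Q=0$, then $n|Q|\lesssim1$, and the contribution is $\lesssim|Q|\lesssim|Q|^{1-a}n^{-a}$. Summing over $Q$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}

\begin{proof}
Let $\cV_\gamma$ be the set from prompt $\gamma$. Put $W_0=\VV$ and $W_t=\bigcap_{\gamma\le t}\cV_\gamma$. With probability at least $1-n^{-2}$ all prompts are good, and then $V_U\in W_\Gamma$. Whenever we must choose from an empty set, we return a fixed element of $\VV$.

\vspace{2mm}\noindent
$\bullet$ {\bf Part (a).}
Let $\hat V_1$ be any element of $W_\Gamma$. Let $\pi(V)$ be the probability that the set from a fresh prompt excludes $V$. The probability that $W_\Gamma$ contains some $V$ with $\pi(V)>s$ is at most $\#\VV\,e^{-\Gamma s}$. Integrating over $s$ gives $\EE\pi(\hat V_1)\le(1+\log\#\VV)/\Gamma+n^{-2}$. If a fresh prompt from $f$ is good and does not exclude $\hat V_1$, then $e_{\hat V_1}(f)\le Cn^{-a}$. This proves (a).

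\vspace{2mm}\noindent
$\bullet$ {\bf Part (b).}
View $\VV$ as a subset of $[-1,1]^d$ with $d=Dr$. Fix an integer $q\geq2$ with $q^{2\alpha}\ge2(1+d\log q)$. Split the cube recursively into $q^d$ equal children, so that cubes of level $j$ have side $2q^{-j}$. Order the children of each cube uniformly at random, independently for different cubes and independently of the data. This orders $\VV$ lexicographically. Let $V_t$ be the first element of $W_t$. Let $\hat V_2$ be $V_t$ at a uniformly random time $t\in\{0,\dots,\Gamma-1\}$.

Condition on training data in which all prompts are good. The \emph{lifetime} of a cube is the last $t\le\Gamma$ at which it meets $W_t$, or $-1$ if there is none. Call a cube a \emph{record} if its lifetime strictly exceeds those of all siblings that precede it. If a cube contains some $V_t$, then it and all its ancestors below the root are records.

The child in position $i$ is a record with probability at most $1/i$. So a cube has at most $1+d\log q$ record children in expectation. By independence of the orders, the expected number of level-$j$ cubes visited by $(V_t)$ is at most $(1+d\log q)^j$.

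The sequence $(V_t)$ is nondecreasing, so it never returns to a cube that it has left. If $V_t$ and $V_{t+1}$ are first separated at level $j$, then $\|V_t-V_{t+1}\|\le2\sqrt d\,q^{1-j}$. Hence
\[
\EE\sum_{t<\Gamma}\|V_t-V_{t+1}\|^{2\alpha}\lesssim\sum_{j\ge1}q^{-2\alpha j}(1+d\log q)^j\le1 .
\]
Since $V_{t+1}\in\cV_{t+1}$ and links are H\"older,
\[
e_{V_t}(f^{t+1})\lesssim e_{V_{t+1}}(f^{t+1})+\|V_t-V_{t+1}\|^{2\alpha}\lesssim n^{-a}+\|V_t-V_{t+1}\|^{2\alpha}.
\]
Now remove the conditioning. The task $f^{t+1}$ is independent of $V_t$, so
\[
\EE\,e_{\hat V_2}(f)=\frac1\Gamma\sum_{t<\Gamma}\EE\,e_{V_t}(f^{t+1})\lesssim n^{-a}+\frac1\Gamma+R^2n^{-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:alias}}

\begin{proof}
Let $m,\ell\ge1$ be integers, and put $\Lambda=4\pi m^2$ and $\lambda=\ell\Lambda$. We apply Lemma~\ref{lem:lower} with $\nu=\nu_m$ and $c_0=1/2$.

\vspace{2mm}\noindent
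$\bullet$ {\bf The frequencies.}
Let $\bet$ have independent coordinates. The first $r-1$ are uniform on $[0,\lambda]$, the coordinate $\eta_r$ is uniform on $\Lambda\{0,\dots,\ell-1\}$, and the rest are zero. Let
\[
\bxi=\Lambda u\,\big(\eb_r+\tfrac sm\eb_{r+1}\big),
\]
with $u\sim\Unif(0,1]$ and $s\sim\Unif\{0,\dots,m-1\}$ independent. Let $U_{\bxi}\in\cU_m$ be the matrix with index $s$. Its range contains $\bxi$ and $\bet'=\bet+\frac sm\eta_r\eb_{r+1}$. On the support of $\rhox$ we have $x_{r+1}\in\frac1{2m}\mathbb Z$, so $\frac sm\eta_rx_{r+1}\in2\pi\mathbb Z$. Thus (i) and (ii) hold.

\vspace{2mm}\noindent
$\bullet$ {\bf Bounding $J(\bxi+\bet)$.}
Let $\bze\in\RR^r$ hold the first $r$ coordinates of $\bxi+\bet$. It is uniform on $[0,\lambda]^r$ and independent of $s$, and $u\equiv\zeta_r/\Lambda\pmod1$. A difference of two support points has the form $(\zb,j/(2m),0)$ with $\zb\in\RR^r$ and $j\in\mathbb Z$. Its inner product with $\bxi+\bet$ is $\bze^\top\zb+2\pi jsu$. So the characteristic function at this point is
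\[
\chi(\zb,j)=\lambda^{-r}\int_{[0,\lambda]^r}e^{\ii\bze^\top\zb}\,G_j(\zeta_r/\Lambda)\,d\bze,\qquad G_j(u):=\frac1m\sum_{s=0}^{m-1}e^{2\pi\ii jsu}.
\]
By Plancherel's identity, $\int_{\RR^r}|\chi(\zb,j)|^2d\zb=(2\pi/\lambda)^r\int_0^1|G_j|^2$. The last integral is $1$ for $j=0$ and $1/m$ otherwise. For a fixed support point $\xb'$ and $\xb\sim\nu_m$, the event $j=0$ has probability $1/m$. Hence
\[
J(\bxi+\bet)\le\frac{2(2\pi)^r}{m\lambda^r}.
\]

\vspace{2mm}\noindent
$\bullet$ {\bf Choice of parameters.}
By \eqref{eq:lowc}, $\overline\cR\gtrsim\min\{\lambda^{-2\alpha},\ \Lambda^{-2\alpha}/\Gamma,\ \lambda^r\Lambda^{1/2}/n\}$. These three terms are equal at
\[
\lambda_*=\big(n\Gamma^{1/(4\alpha)}\big)^{2/(4\alpha+2r+1)},\qquad\Lambda_*=\lambda_*\Gamma^{-1/(2\alpha)}.
\]
The condition $\Gamma\le n^a$ is equivalent to $\Lambda_*\ge1$. So $m=\lceil\Lambda_*^{1/2}\rceil$ and $\ell=\lceil\Gamma^{1/(2\alpha)}\rceil$ give $\Lambda\asymp\Lambda_*$ and $\lambda\asymp\lambda_*$. Finally, $\lambda_*^{-2\alpha}=n^{-a}(n^a/\Gamma)^{1/(4\alpha+2r+1)}$.
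\end{proof}

\section{Intercepts and Clipping}\label{app:clip}

\begin{proof}[Proof of Remark~\ref{rem:clip}]
Use uniform inputs and the three constructions in the proof of Lemma~\ref{lem:cube}. Let $\bze$ be $\bet$, $\bxi$ or $\bxi+\bet$, according to whether \eqref{eq:lowa}, \eqref{eq:lowb} or \eqref{eq:lowc} was used. In each case we must show $\overline\cR\gtrsim\lambda^{-2\alpha}$. We condition as in the proof of Lemma~\ref{lem:lower}.

The tasks are bounded by $R/2$. So the clipped loss is at least the minimum of $R^2/4$ and the unclipped loss. The unclipped error is the intercept plus the two terms of \eqref{eq:err}. Given everything but $\theta$ and the noise, these two terms are independent and symmetric. A symmetric variable $Y$ satisfies $\PP\{|t+Y|\ge s\}\ge\frac12\PP\{|Y|\ge s\}$ for all $t$. Hence the conditional expected loss on a wave of amplitude $b$ and frequency $\bze'$ is
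\[
\gtrsim\min\{\|\wb\|^2,1\}+b^2\,\mathbf 1\{|\hw(\bze')-1|>1/14\}.
\]
Consider the frequencies $\bze'$ in $\{\bet\}$, $\{\bxi\}$ or $\{0,\bet,\bxi\}$, respectively. If with probability at least $1/2$ one of them has $|\hw(\bze')-1|>1/14$, then $\overline\cR\gtrsim\lambda^{-2\alpha}$. Otherwise $|\hw(\bze)|\ge1/2$ with probability at least $1/2$, using \eqref{eq:sum} in the third case. Then $\EE_{\bze}|\hw(\bze)|^2\ge1/16$ with probability at least $1/4$ over the weights and inputs.

The coordinates of $\bze$ are independent. If the $l$-th is identically zero, put $\lambda_l=0$. Otherwise it has density $O(1/\lambda_l)$ and support in $[-2\lambda_l,2\lambda_l]$, for some $\lambda_l\in\{\lambda,\Lambda\}$. These can be chosen so that the product of the nonzero $\lambda_l$ is $n\lambda^{-2\alpha}$. The law of $\bze$ is thus at most a constant times the centered Gaussian law with independent coordinates of variances $\lambda_l^2$. Therefore
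\[
\EE_{\bze}|\hw(\bze)|^2\lesssim\sum_{i,j}w_iw_jG_{ij}\le\|\wb\|^2\max_i\sum_jG_{ij},\qquad G_{ij}:=e^{-\frac12\sum_l\lambda_l^2(\xb_i-\xb_j)_l^2}.
\]
Given $\xb_i$, the entries $G_{ij}$ with $j\ne i$ are independent, lie in $[0,1]$, and have total mean $O(\lambda^{2\alpha})$. By Chernoff's bound and a union bound, with probability at least $7/8$ all row sums are $\lesssim\lambda^{2\alpha}+\log(8n)$. This is $\lesssim\lambda^{2\alpha}$, since $\lambda\ge n^{1/(2\alpha+D)}$. So $\|\wb\|^2\gtrsim\lambda^{-2\alpha}$ with probability at least $1/8$, and again $\overline\cR\gtrsim\lambda^{-2\alpha}$.
\end{proof}

\end{document}
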